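# Investigating the Influence and Acceleration Limits of Task-specific Modules in Guided ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** GO-ADMM inserts arbitrary task-specific modules into the Alternating Direction Method of Multipliers (ADMM). It accepts a proposal that reduces a subproblem residual by a factor $\eta$. Its convergence theory shows that the worst module does no harm. We ask how much good the best module can do, and prove that the answer changes abruptly at exactly the tolerance $\eta_c$ where guaranteed convergence is lost. Below $\eta_c$, all modules together, over infinitely many iterations, move the iterates away from those of plain ADMM by at most a constant multiple of *one* ADMM step. If ADMM contracts no faster than $\exp(-k/K)$, then even a module that knows the solution needs $K\ln(1/\varepsilon)-O(\sqrt K)$ iterations to reach a fixed accuracy $\varepsilon$ from every start. A saving of order $\sqrt K$ is attainable. Above $\eta_c$, there are problems of fixed dimension on which ADMM needs order $K$ iterations and a module needs $O(\log K)$.

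**Index Terms.** Task-specific ADMM, guidance from optimality, best-case analysis, safeguarded learned optimization.

## I. Introduction

Many restoration and learning tasks lead to the model
$$\min_{x,y}\ l(Qx)+g(y)\quad\text{s.t.}\quad Ax+By=c,\tag{1}$$
where $l$ is a smooth strongly convex loss, $Q$ is an arbitrary matrix, and $g$ is a convex regularizer. ADMM [2] is a standard solver for (1).

Plug-and-play methods [3] adapt ADMM to a task by substituting a denoiser for one subproblem. Their analysis needs conditions on the denoiser [4]. Liu, Mu and Zhang [1] avoid such conditions. In their GO-ADMM, a module only proposes a candidate for the smooth subproblem, and a residual test with tolerance $\eta$ decides whether it is used. They prove convergence for all modules when $\eta$ is below an explicit bound.

Modules are inserted in order to converge faster, or to reach a solution that suits the task better. A convergence theorem does not say whether the test allows either. We therefore ask: *how much can the best module achieve while passing the test?* Table I summarizes the answer.

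**Table I.** Guarantees for GO-ADMM. Here $\eta_0$ is the bound of [1], $\eta_c\ge\eta_0$ is the true convergence threshold, and ADMM contracts like $\exp(-k/K)$.

| Source | Tolerance | Converges for all modules | Distance from plain ADMM | Best module |
|---|---|---|---|---|
| [1] | $\eta<\eta_0$ | yes | not studied | not studied |
| Theorems 1, 2 | $\eta<\eta_c$ | yes | $O(\text{one step})$ | saves $O(\sqrt K)$ iterations, sharp |
| Theorem 3 | $\eta>\eta_c$ | no | no such bound | can finish in $O(\log K)$ |

### A. Our Contributions

The results hold under the assumptions of [1], with constants independent of the dimension and of $g$.

- We bound the lifetime influence of arbitrary modules by the length of a single ADMM step. The constant is explicit on the whole range of [1].
- We prove the same bound for every $\eta<\eta_c$, without knowing $\eta_c$. A sharper convergence analysis of this test therefore cannot remove the limitation.
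- We show that the possible saving below $\eta_c$ has order $\sqrt K$. Polynomial worst-case rates keep even their leading constants.
- We show that every tolerance above $\eta_c$ admits an exponential speed-up.

## II. Review on Existing Guarantees

Let $\mathcal L_\beta=l(Qx)+g(y)-\lambda^\top(Ax+By-c)+\frac\beta2\|Ax+By-c\|^2$. By *plain ADMM* we mean the following scheme, with a fixed proximal matrix $W$:
$$\begin{aligned}
x^{k+1}&=\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|W(x-x^k)\|^2,\\
y^{k+1}&\in\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-c).
\end{aligned}\tag{2}$$
Its Douglas–Rachford form [8] and the monotonicity of its step lengths [9] are classical.

**Inexact Schemes:** Convergence survives summable errors [8] and suitable relative errors [10]. The test in [1] descends from the LASSO solver of Yue, Yang, Wang and Yuan [5]. Related tests appear in optimal control [6] and federated learning [7]. These works give sufficient tolerances and upper bounds on the error.

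**Safeguarded Learned Schemes:** Other designs let learned updates deviate from a convergent method [11], [12]. Martin, Manchester and Furieri [13] parametrize the deviations that preserve linear convergence. We know of no earlier result that limits the best-case benefit under the test of [1], or ties that benefit to the convergence threshold.

**Periodic Counterexamples:** Periodic orbits and convex interpolation are established tools for disproving convergence [14], [16]. Closest to our argument is that of Kharitenko and Scherer [15], who use duality and a lift to higher dimension to destabilize a Lur'e system. We borrow this strategy, along with the separation argument behind the lossless S-procedure [17] and the interpolation conditions of [18]. Their gain is measured from an equilibrium of a stable plant. Our runs may drift slowly at an arbitrary distance from the solution set, and removing this drift is the main additional step.

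## III. GO-ADMM as a Controlled System

### A. The Guidance Policy

Put $H=[W;\sqrt\beta A]$, assume that $P=H^\top H$ is invertible, and define
$$\xi^k=\begin{pmatrix}Wx^k\\ \sqrt\beta\,(c-By^k)\end{pmatrix},\qquad \zeta^k=\begin{pmatrix}0\\-\lambda^k/\sqrt\beta\end{pmatrix},\qquad t^k=\xi^k-\zeta^k.$$
The exact $x$-update is the fixed point of
$$\mathcal F^k(x)=P^{-1}\big(H^\top t^k-Q^\top\nabla l(Qx)\big).$$
GO-ADMM chooses a candidate $\hat x^{k+1}$, sets $x^{k+1}=\mathcal F^k(\hat x^{k+1})$, and updates $y,\lambda$ by (2). We call any such sequence a *run*. With $\mathbf e^k(x)=\nabla l(Q\mathcal F^k(x))-\nabla l(Qx)$, an *$\eta$-run* is a run that satisfies
$$\|e^k\|\le\eta\|d^k\|\quad(k\ge1),\qquad e^k:=\mathbf e^k(\hat x^{k+1}),\quad d^k:=\mathbf e^k(\hat x^k).\tag{3}$$
We drop the test at $k=0$, since it involves the free initial guess $\hat x^0$. A step with $e^k=0$ is a step of (2), and we call it *exact*.

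In [1] the candidate is $(1-\alpha)x^k+\alpha\mathcal D^k(x^k)$ for a module $\mathcal D^k$, with backtracking on $\alpha$ and a numerical fallback. This always produces an $\eta$-run. Conversely, any $\eta$-run is produced by $\alpha=1$ and $\mathcal D^k\equiv\hat x^{k+1}$. Choosing the best modules thus means choosing the best $\eta$-run.

### B. Douglas–Rachford Coordinates

Every iteration ends with $B^\top\lambda^k\in\partial g(y^k)$, and we assume this at $k=0$ as well. Hence
$$D(i,k):=g(y^i)-g(y^k)-\langle\zeta^k,\xi^i-\xi^k\rangle\ge0.\tag{4}$$
For the same reason, $\langle\xi-\xi',\zeta-\zeta'\rangle\ge0$ for iterates of any two runs. The *state* $z^k=\xi^k+\zeta^k$ therefore determines $\xi^k$, $\zeta^k$ and $t^k$ through nonexpansive maps. Distances between states agree with the $\mathbf M$-seminorm of [1] up to a factor $\sqrt2$.

Define
$$\Pi=HP^{-1}H^\top,\quad N=QP^{-1}H^\top,\quad G=NN^\top,\quad u^k=\nabla l(Q\hat x^{k+1}),\quad q^k=Qx^{k+1}.$$
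Here $\Pi$ is an orthogonal projection and $N\Pi=N$. Write $\Delta a^k=a^{k+1}-a^k$. The updates give $z^{k+1}-\zeta^k=Hx^{k+1}=\Pi t^k-N^\top u^k$. Rearranged, these are the linear relations
$$\begin{gathered}
v=\Delta z,\qquad n=N^\top u+(2\Pi-I)v,\qquad \xi=\Pi z+n,\\
\zeta=(I-\Pi)z-n,\qquad t=\xi-\zeta,\qquad q=Nt-Gu.
\end{gathered}\tag{5}$$
The two residuals are
$$e^k=\nabla l(q^k)-u^k,\qquad d^k=\nabla l(\tilde q^k)-u^{k-1},\tag{6}$$
where $\tilde q^k=q^k+G\Delta u^{k-1}=q^{k-1}+N\Delta t^{k-1}$.

## IV. Theoretical Investigations

Fix $0<\theta\le L$ and $\sigma>0$, and put $\kappa=L/\theta$ and $\chi=L\sigma/\sqrt{2\theta}$. All tolerances lie in $(0,1)$. An *instance* is a finite-dimensional problem (1), together with $W$ and $\beta$, that satisfies the following.

**Assumption 1.** The loss $l$ is $\theta$-strongly convex with $L$-Lipschitz gradient, and $g$ is convex and finite. A saddle point exists, the $y$-subproblem is always solvable, $P$ is invertible, and $\|N\|\le\sigma$.

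Let $Z^*$ be the set of states of saddle points. Call $\eta$ *safe* if, for every instance, the states of every $\eta$-run converge to a point of $Z^*$. The *critical tolerance* $\eta_c=\eta_c(\theta,L,\sigma)$ is the supremum of the safe tolerances. The bound in [1] is $\eta_0=1/(1+\chi)$.

Given a run, a bar marks plain ADMM from the same start. A prefix $\delta$ marks the difference, as in $\delta z=z-\bar z$. We write $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence, and set
$$\epsilon_0=\|\bar z^1-z^0\|,\qquad E=\|e\|_2,\qquad X=E/\sqrt{2\theta}.$$

We first observe that errors accumulate in squares.

**Proposition 1.** *The states of a run with $E<\infty$ converge to a point of $Z^*$, and*
$$\sup_k\|\delta z^k\|\le X,\quad \|\delta v\|_2\le X,\quad \|\delta q\|_2\le E/\theta,\quad \|\delta u\|_2\le2\sqrt\kappa\,E.$$

The task is therefore to bound $E$ by the first step, rather than by the distance to $Z^*$. Say that $\eta$ has the *one-step property* if a single constant $C$ gives $E\le C(\epsilon_0+\|e^0\|)$ for all $\eta$-runs of all instances.

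**Proposition 2.** *If $\eta<1/(1+\chi)$, every $\eta$-run satisfies*
$$X\le\frac{\|e^0\|/\sqrt{2\theta}+\eta\,(\kappa/2+18\sqrt\kappa\,\chi+\chi^2)\,\epsilon_0}{1-\eta(1+\chi)}.\tag{7}$$
*Moreover,*
$$\frac1{1+\chi}\le\eta_c\le\frac{2+L\sigma^2}{2+3L\sigma^2}<1.\tag{8}$$

The next proposition is the central step. A failure of the one-step property yields oscillations, at all scales, that pass the test with room to spare.

**Proposition 3.** *Suppose that $\eta$ lacks the one-step property, and let $\eta'>\eta$. Then there are $\Lambda>1$, $\nu>0$ and an instance such that:*

1. *$g$ is strongly convex with Lipschitz gradient, $Q$ is surjective, $\nabla l(0)=0$, and $Z^*=\{0\}$;*
2. *for each $m\in\mathbb Z$ there is a periodic run with $\|e^k\|=\Lambda^m$ and $\eta'^2\|d^k\|^2=(1+2\nu)\Lambda^{2m}$ for all $k$.*

We can now bound the influence of modules throughout the safe range.

**Theorem 1.** *For every $\eta<\eta_c$ there is $C=C(\eta,\theta,L,\sigma)$ such that every $\eta$-run of every instance satisfies*
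$$\sup_{k\ge0}\|z^k-\bar z^k\|\le C\big(\|\bar z^1-z^0\|+\|e^0\|\big).\tag{9}$$
*In particular, the limits of the two runs differ by at most this amount.*

To compare speeds on a given instance, define
$$\rho_k=\sup_{z^0\notin Z^*}\frac{\operatorname{dist}(\bar z^k,Z^*)}{\operatorname{dist}(z^0,Z^*)},\qquad
\rho_k^\star=\sup_{z^0\notin Z^*}\ \inf_{\substack{\eta\text{-runs from }z^0\\ e^0=0}}\frac{\operatorname{dist}(z^k,Z^*)}{\operatorname{dist}(z^0,Z^*)}.$$
In $\rho_k^\star$ the modules may depend on the instance, its solutions and the start. The first step is exact, since a poor $\hat x^0$ would otherwise grant an arbitrarily large initial allowance.

**Theorem 2.**

1. *If $\eta<\eta_c$, then on every instance, with $C$ from Theorem 1,*
$$\rho_{k+j}^2\le(\rho_k^\star)^2+C^2/j\qquad(k,j\ge1).\tag{10}$$
2. *For every $\eta$ there is $c_0>0$ such that, for all large integers $K$, some quadratic instance with two-dimensional state satisfies*
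$$\rho_{K+j}^2\ge(\rho_K^\star)^2+c_0/\sqrt K\qquad(0\le j\le\eta\sqrt K/68).$$

So a module can save order $\sqrt K$ iterations, and the order $1/j$ in (10) cannot be improved.

**Corollary 1.** *Let $\eta<\eta_c$.*

1. *If $\rho_k\ge\exp(-k/K)$ for all $k$, then $\rho_k^\star\le\varepsilon$ requires*
$$k\ge K\ln(1/\varepsilon)-C\sqrt{2K}/\varepsilon-1.$$
2. *Let $\mathcal B$ be a set of states that plain ADMM maps into itself. Define $r_k,r_k^\star$ like $\rho_k,\rho_k^\star$, but with $z^0\in\mathcal B$ and without denominators. If $r_k\sim ak^{-p}$ with $a,p>0$, then $r_k^\star\sim ak^{-p}$.*

These restrictions disappear as soon as $\eta$ passes the threshold.

**Theorem 3.** *For every $\eta>\eta_c$ there is $C'$ with the following property. For all large integers $K$ there is an instance, of dimension independent of $K$, on which*
$$\rho_k\ge\exp(-k/K)\ \text{ for all }k,\qquad \rho_k^\star\le1/K\ \text{ for all }k\ge C'\ln K.$$

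**Remark 1.** The bounds in (8) coincide at $1/2$ when $\theta=L$ and $L\sigma^2=2$. We do not compute $\eta_c$ in general, and we do not treat $\eta=\eta_c$. The constant in (9) is explicit only for $\eta<\eta_0$. Theorem 3 counts iterations. It describes what the test permits, and does not assert that the modules are cheap to compute.

## V. Applications

**Image Restoration:** The total variation model in [1] has $\theta=L=1$. With the choice $W=\sqrt2I$ made there and $\|Q\|\le1$, we may take $\sigma=1/\sqrt2$. For this class, (8) gives $2/3\le\eta_c\le5/7$. If $\eta<2/3$ and the first step is exact, then for any bank of denoisers
$$\sqrt2\,\sup_k\|x^k-\bar x^k\|\le\frac{39\,\eta}{4-6\eta}\,\|\bar z^1-z^0\|.$$
This allows visible gains when one step is comparable to the initial error, as on problems that ADMM solves in a few iterations.

**Solution Selection:** When $Q$ has a kernel, as in inpainting, one may hope that a module will choose among the solutions. Theorem 1 can be applied from any iteration onward. If steps $0,\dots,j$ are exact, it shows, with (14) below, that all later modules shift the limit by at most $C\operatorname{dist}(z^0,Z^*)/\sqrt j$. This holds however slowly ADMM approaches $Z^*$.

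## VI. Conclusions

For the guidance policy of GO-ADMM, the threshold that keeps every module harmless is also the threshold that limits the best one. Below it, modules are worth a bounded multiple of one step. Above it, they can shorten a run exponentially. A scheme that combines convergence for arbitrary modules with large speed-ups on slow problems therefore needs a different acceptance rule, apart from the untreated case $\eta=\eta_c$.

## Appendix: Proofs

We begin with three tools. An inner product of sequences written without a time index is taken in $\ell^2$.

*Energy identity.* The relations (5) give $q=Nz+Gu+2Nv$ and
$$\langle\xi^k,\zeta^k\rangle=-\langle(2\Pi-I)z^k,n^k\rangle-\|n^k\|^2.$$
Expanding $n^k$, we find that every solution of (5) satisfies
$$\|z^k\|^2-\|z^{k+1}\|^2=\|v^k\|^2+2\langle\xi^k,\zeta^k\rangle+2\langle q^k,u^k\rangle.\tag{11}$$
Since (5) is linear and time invariant, (11) also applies to differences of runs and of their time shifts. For such a difference, the term $\langle\xi^k,\zeta^k\rangle$ is nonnegative. Also, if $e^k$ denotes the difference of the errors, strong convexity gives
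$$-2\langle q^k,u^k\rangle\le2\langle q^k,e^k\rangle-2\theta\|q^k\|^2\le\|e^k\|^2/(2\theta).\tag{12}$$

In particular, plain ADMM acts on states as a firmly nonexpansive map. Its fixed point set is $Z^*$, so its orbits converge to points of $Z^*$. Comparing a plain run with its shift shows that $\|\bar v^k\|$ is nonincreasing. Using strong convexity and cocoercivity of $\nabla l$, it also gives
$$\|\Delta\bar v\|_2\le\epsilon_0,\qquad\|\Delta\bar q\|_2\le\epsilon_0/\sqrt{2\theta},\qquad\|\Delta\bar u\|_2\le\epsilon_0\sqrt{L/2}.\tag{13}$$
Comparing it with the fixed point nearest to $z^0$ gives
$$j\|\bar v^j\|^2\le\sum_{k<j}\|\bar v^k\|^2\le\operatorname{dist}(z^0,Z^*)^2-\operatorname{dist}(\bar z^j,Z^*)^2.\tag{14}$$

*Building instances.* Let $\Pi$ be an orthogonal projection, and let $N=N\Pi$ be surjective. Omit $W$, and take $\beta=1$, $B=-I$, $c=0$. Let $A$ have orthonormal columns spanning the range of $\Pi$, and put $Q=NA$. The resulting problem has the given $\Pi$ and $N$, with $\xi=y$ and $\zeta=-\lambda$.

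Since $Q$ and $\nabla l$ are surjective, every $u^k$ comes from some candidate. Hence the runs are exactly the solutions of (5) with $\zeta^k\in\partial g(\xi^k)$. Any error $e^k$ can be prescribed: the resulting step is the exact step for the loss $l-\langle e^k,\cdot\rangle$.

*The scalar block.* Taking $\Pi=1$, $N=s\in(0,\sigma]$, $g=0$ and $l(q)=Lq^2/2$ gives
$$z^{k+1}=\frac{z^k+se^k}{1+Ls^2},\qquad d^k=e^{k-1}+Ls\,(z^k-z^{k-1}).\tag{15}$$

### A. Proof of Proposition 1

Sum (11) for the difference of the run and the plain run. Since $\delta z^0=0$,
$$\|\delta z^K\|^2+\sum_{k<K}\big(\|\delta v^k\|^2+2\langle\delta q^k,\delta u^k\rangle\big)\le0.\tag{16}$$
Together with (12), this gives the first two bounds.

Put $h=\delta u+e=\nabla l(q)-\nabla l(\bar q)$. With all sums restricted to $k<K$, (16) gives
$$\max\{\theta\|\delta q\|_2^2,\ \|h\|_2^2/L\}\le\langle\delta q,h\rangle\le\|\delta q\|_2\,E.$$
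Thus $\|\delta q\|_2\le E/\theta$ and $\|h\|_2\le\sqrt\kappa E$, and the other two bounds follow.

Finally, apply the first bound from iteration $k_0$. From then on the run stays within $(\sum_{k\ge k_0}\|e^k\|^2/2\theta)^{1/2}$ of a sequence converging to a point of $Z^*$. So $(z^k)$ is Cauchy, and its limit lies in the closed set $Z^*$. ∎

### B. Proof of Proposition 2

Making all steps after a given one exact preserves (3). By monotone convergence, we may therefore assume $E<\infty$. From (3) and (6),
$$\|e^{k+1}\|\le\eta\|e^k\|+\eta L\|N\Delta t^k\|.\tag{17}$$
Consequently,
$$(1-\eta)E\le\|e^0\|+\eta L\|N\Delta\bar t\|_2+\eta L\sigma\|\Delta\delta t\|_2.\tag{18}$$
Since $N\bar t=\bar q+G\bar u$, (13) yields
$$L\|N\Delta\bar t\|_2/\sqrt{2\theta}\le(\kappa/2+\chi^2)\,\epsilon_0.$$

For the last term of (18), consider the quadratic form $\Phi=2\langle\Delta\xi,\Delta\zeta\rangle$ on solutions of (5) with $v,\Delta u\in\ell^2$. Applying (11) to increments gives
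$$\Phi=\|v^0\|^2-\|\Delta v\|_2^2-2\langle\Delta q,\Delta u\rangle.$$
This form is nonnegative on the run and at most $\epsilon_0^2$ on the plain run. Its bilinear form, evaluated at the plain run and the difference, equals
$$\langle\bar v^0,\delta v^0\rangle-\langle\Delta\bar v,\Delta\delta v\rangle-\langle\Delta\bar q,\Delta\delta u\rangle-\langle\Delta\delta q,\Delta\bar u\rangle.$$
By (13) and Proposition 1, this has modulus at most $(1+2+4\sqrt\kappa+2\sqrt\kappa)\epsilon_0X\le9\sqrt\kappa\,\epsilon_0X$. The value of $\Phi$ on the difference therefore satisfies $\Phi_\delta\ge-\epsilon_0^2-18\sqrt\kappa\,\epsilon_0X$. Hence
$$\|\Delta\delta t\|_2^2=\|\delta v\|_2^2-2\Phi_\delta\le(X+18\sqrt\kappa\,\epsilon_0)^2.$$
Substituting in (18) and dividing by $\sqrt{2\theta}$ gives (7). Proposition 1 then gives the lower bound in (8).

For the upper bound, take $s=\sigma$ and $z^k=(-1)^k$ in (15). This divergent run has $\sigma|e^k|=2+L\sigma^2$ and $\sigma|d^k|=2+3L\sigma^2$. ∎

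### C. Proof of Proposition 3

We use the interpolation conditions of [18] in a form that allows infinite index sets.

**Lemma 1.** *Let $\theta<L$. Given pairs $(q_i,h_i)$, put $a_i=Lq_i-h_i$ and $b_i=h_i-\theta q_i$. The following are equivalent.*

1. *$h_i=\nabla l(q_i)$ for a $\theta$-strongly convex $l$ with $L$-Lipschitz gradient.*
2. *There are numbers $f_i$ with $f_{i'}\ge f_i+\langle b_i,a_{i'}-a_i\rangle$ for all $i,i'$.*
3. *$b_i\in\partial\varphi(a_i)$ for a closed proper convex $\varphi$.*

*Proof.* Given 1, the function $l_0=l-\frac\theta2\|\cdot\|^2$ satisfies the standard inequality
$$(L-\theta)\big[l_0(q_{i'})-l_0(q_i)-\langle b_i,q_{i'}-q_i\rangle\big]\ge\tfrac12\|b_{i'}-b_i\|^2.$$
This is 2 with $f_i=(L-\theta)l_0(q_i)-\frac12\|b_i\|^2$. Given 2, the function $\varphi(a)=\sup_i[f_i+\langle b_i,a-a_i\rangle]$ satisfies 3. Given 3, the Moreau envelope $\hat\varphi$ has gradient $b_i$ at $a_i+b_i=(L-\theta)q_i$. So $l(q)=\frac\theta2\|q\|^2+\hat\varphi((L-\theta)q)/(L-\theta)$ satisfies 1. ∎

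**Step 1: Signals and separation.** A *signal* consists of:

- an orthogonal projection $\Pi$ and a matrix $N=N\Pi$ with $\|N\|\le\sigma$, of any finite sizes;
- square-summable sequences $z,u,h_1,h_2$ indexed by $\mathbb Z$;
- numbers $f_1,f_2$.

Define $v,n,\xi,\zeta,t,q$ by (5), and put
$$q_1=q,\qquad q_2^k=q^k+G\Delta u^{k-1},\qquad e=h_1-u,\qquad d^k=h_2^k-u^{k-1},$$
$$(a_0,b_0,f_0)=(\xi,\zeta,0),\qquad(a_p,b_p)=(Lq_p-h_p,\ h_p-\theta q_p)\quad(p=1,2).$$
Thus $h_p$ stands for $\nabla l(q_p)$, although no functions $l,g$ are specified. The *margin* and the *slacks* of the signal are
$$F=\eta'^2\|d\|_2^2-\|e\|_2^2,\qquad\Gamma_{pp'}(j)=f_{p'}-f_p+\sum_k\langle b_p^k,\ a_p^k-a_{p'}^{k+j}\rangle.$$
Here $(p,p')\in\{(0,0)\}\cup\{1,2\}^2$ and $j\in\mathbb Z\cup\{\infty\}$, with $a^\infty=0$. We omit the identically zero slacks $\Gamma_{pp}(0)$. If $\theta=L$, we require $h_p=Lq_p$ and keep only $\Gamma_{00}$. Statements below about the other slacks are then to be ignored.

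The slacks form a continuous function on a countable compact set $\mathcal I$. Scaling signals and taking direct sums shows that the pairs $(F,\Gamma)$ form a convex cone in $\mathbb R\times C(\mathcal I)$.

Some signal has $\Gamma>0$ everywhere. Take $\Pi=1$ and $N=\sigma$, and let the only nonzero entries of $z,u$ be $z^0=3$, $u^{-1}=-3/\sigma$, $u^0=2/\sigma$. Then $\xi,\zeta$ vanish except for $\xi^0=2$ and $\zeta^0=1$, so $\Gamma_{00}\equiv2$. The nonzero entries of $q_1$ and $q_2$ are $(3\sigma,-\sigma)$ and $(4\sigma,-2\sigma)$. Choose $h_p=\frac{\theta+L}2q_p$ and $f_p=\frac12\|a_p\|_2^2$. The remaining slacks are then
$$\tfrac12\|a_p\|_2^2+\tfrac12\|a_{p'}\|_2^2-\sum_k\langle a_p^k,a_{p'}^{k+j}\rangle>0.$$

We claim that **some signal has both $F>0$ and $\Gamma>0$**. Suppose not, and separate our cone from the open cone of strictly positive pairs. This gives $\pi_*\ge0$ and summable weights $\pi\ge0$ on $\mathcal I$, not all zero, with $\pi_*F+\sum\pi\Gamma\le0$ for all signals. The example above forces $\pi_*>0$. After normalization,
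$$F+\sum_{\mathcal I}\pi\,\Gamma\le0\quad\text{for every signal.}\tag{19}$$
Steps 2–4 contradict (19).

**Step 2: Runs that violate the one-step property.** There is a sequence of eventually exact $\eta$-runs, on varying instances, with $(\epsilon_0+\|e^0\|)/E\to0$. Replacing $l,g,c$ by $E^{-2}l(E\,\cdot)$, $E^{-2}g(E\,\cdot)$, $c/E$, we may take $E=1$. Below, $o(1)$ refers to this sequence, and constants in $O(\cdot)$ depend only on $\theta,L,\sigma$. By (12), (16), (17) and $\|\Delta t^k\|\le\|v^k\|$, induction gives
$$\|e^k\|+\|v^k\|=o(1)\quad\text{for each fixed }k.\tag{20}$$

Form $\mathfrak s$ from the sequences $\delta z,\delta u$, extended by zero to $k<0$, and from
$$h_p^k=\nabla l(\bar q^k+q_p^k)-\nabla l(\bar q^k).$$
Here $q_1=\delta q$ and $q_2$ are the derived sequences of $\mathfrak s$, and $\bar q^k=\bar q^0$ for $k<0$. By Proposition 1, the sequences $\delta v,\delta u,q_p,h_p$ have $\ell^2$ norm $O(1)$. The sequence $\delta z$ need not lie in $\ell^2$, so $\mathfrak s$ need not be a signal. Its margin and its slacks with $p,p'\in\{1,2\}$ nevertheless make sense.

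The sequence $e$ of $\mathfrak s$ is that of the run. For $k\ge1$, its $d^k$ equals
$$\nabla l(\tilde q^k-G\Delta\bar u^{k-1})-u^{k-1}-\Delta\bar u^{k-1}.$$
By (13), this differs from the $d^k$ of the run by $O(\epsilon_0)$ in $\ell^2$. So (3) gives
$$F(\mathfrak s)\ge(\eta'/\eta)^2-1-o(1).\tag{21}$$

Let $\varphi$ be given by Lemma 1 for the whole graph of $\nabla l$, and let $(\bar a^k,\bar b^k)$ be the pair belonging to $\bar q^k$. Choose $f_p=\sum_kf_p^k$, where
$$f_p^k=\varphi(\bar a^k+a_p^k)-\varphi(\bar a^k)-\langle\bar b^k,a_p^k\rangle\in\big[0,\langle a_p^k,b_p^k\rangle\big].$$
Then $\Gamma_{pp'}(\infty)\ge0$. Write $\Delta_ja^k=a^{k+j}-a^k$. The subgradient inequalities at $\bar a^k+a_p^k$ and at $\bar a^{k+j}$ give
$$f_{p'}^{k+j}-f_p^k+\langle b_p^k,a_p^k-a_{p'}^{k+j}\rangle\ge\langle b_p^k,\Delta_j\bar a^k\rangle-\langle\Delta_j\bar b^k,\ a_{p'}^{k+j}+\Delta_j\bar a^k\rangle.$$
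By (13), $\Delta_j\bar a$ and $\Delta_j\bar b$ have $\ell^2$ norm $O(|j|\epsilon_0)$. Summing over $k$, we obtain
$$\Gamma_{pp'}(j)\ge-o(1)\qquad\text{for }p,p'\in\{1,2\}\text{ and each fixed }j\in\mathbb Z\cup\{\infty\}.\tag{22}$$

**Step 3: Removing the drift.** Fix an integer $J\ge2$. Let $\mathcal Aa^k=\frac1J\sum_{i=0}^{J-1}a^{k+i}$ and $\mu_i=(J-|i|)_+/J^2$, so that $\sum_{i\in\mathbb Z}\mu_i=1$. For $a,b\in\ell^2$, direct expansion gives
$$\langle a,b\rangle=\langle\mathcal Aa,\mathcal Ab\rangle+\sum_{i\ge1}\mu_i\langle\Delta_ia,\Delta_ib\rangle,\qquad\|\Delta\mathcal Aa\|_2\le\tfrac2J\|a\|_2.\tag{23}$$
Each $\Delta_i\mathfrak s$ has square-summable sequences. We replace the remaining part $\mathcal A\mathfrak s$ by a signal $\mathfrak s'$ with different matrices, $\Pi'=I$ and $N'=\sigma I$:
$$u'=\mathcal A\delta u,\qquad z'=\sigma^{-1}\mathcal A\delta q-\sigma u',\qquad h_p'=\mathcal Ah_p+L(q_p'-\mathcal Aq_p).$$
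By (5) and (23), up to errors $O(1/J)$ in $\ell^2$,
$$v'=0,\qquad\xi'=\sigma^{-1}\mathcal A\delta q,\qquad\zeta'=-\sigma\mathcal A\delta u,\qquad q_p'=\mathcal Aq_p,\qquad h_p'=\mathcal Ah_p.$$

Let $\mathfrak s_J$ be the direct sum of $\mathfrak s'$ and the $\sqrt{\mu_i}\,\Delta_i\mathfrak s$ for $1\le i<J$, equipped with the numbers $f_p$ of Step 2. It is a signal, and its slacks are bounded by a constant depending only on $J,\theta,L,\sigma$. By (23), the estimates (21) and (22) hold for $\mathfrak s_J$ up to $O(1/J)$, with a constant independent of $j$.

Summing (11) over $\mathbb Z$ shows that every signal has $\Gamma_{00}(\infty)=-\langle q,u\rangle-\frac12\|v\|_2^2$. For $\mathfrak s_J$, (23) and (16) therefore give
$$\Gamma_{00}(\infty)\ge-\langle\delta q,\delta u\rangle-\tfrac12\|\delta v\|_2^2-O(1/J)\ge-O(1/J).\tag{24}$$

**Step 4: The slack $\Gamma_{00}$ at finite lags.** For the actual run, put
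$$\psi(j)=\sum_{k\ge\max(0,-j)}D(k+j,k)\ge0.$$
For fixed $j>0$, (11), (12) and (20) give
$$\psi(j)+\psi(-j)=\langle\Delta_j\xi,\Delta_j\zeta\rangle\le\tfrac12\|z^j-z^0\|^2+\frac{\|\Delta_je\|_2^2}{4\theta}\le\frac1\theta+o(1).\tag{25}$$
For the plain run, the same estimate gives $\bar\psi(\pm j)=o(1)$. By (20), any fixed number of initial terms in the sums below contributes $o(1)$, so we suppress their lower limits.

The definition (4) yields
$$\langle\Delta_i\zeta^k,\Delta_i\xi^{k+j}\rangle=D(k{+}j{+}i,k)+D(k{+}j,k{+}i)-D(k{+}j{+}i,k{+}i)-D(k{+}j,k).$$
Hence, for fixed $i,j$,
$$\sum_k\langle\Delta_i\zeta^k,\Delta_i\xi^{k+j}\rangle=\psi(j+i)+\psi(j-i)-2\psi(j)+o(1).\tag{26}$$

We show that (26) remains true with $\delta\zeta,\delta\xi$ on the left. Since $\Delta_i$ is a sum of shifts of $\Delta$, it suffices to compare the two left sides for $i=1$. Expand $\zeta=\bar\zeta+\delta\zeta$ and $\xi=\bar\xi+\delta\xi$. The term with two bars is $o(1)$, by (26) for the plain run. For one mixed term, (5) and $\Pi(I-\Pi)=0$ give
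$$\langle\Delta\delta\zeta^k,\Delta\bar\xi^{k+j}\rangle=\langle\Delta\delta\zeta^k,\Delta\bar n^{k+j}\rangle-\langle\Delta\delta n^k,\Pi\bar v^{k+j}\rangle.$$
The sequences $\Delta\delta\zeta$ and $\delta n$ have $\ell^2$ norm $O(1)$. The quantities $\|\Delta\bar n\|_2$, $\|\Delta\bar v\|_2$ and $\sup_k\|\bar v^k\|$ are $O(\epsilon_0)$. So the first product sums to $O(\epsilon_0)$, and so does the second after summation by parts. The other mixed term is handled in the same way, with $\Pi$ and $I-\Pi$ exchanged.

The components $\sqrt{\mu_i}\,\Delta_i\mathfrak s$ therefore contribute to $\Gamma_{00}(j)$ the amount
$$\sum_{i\in\mathbb Z}\mu_i\big[\psi(i)+\psi(j)-\psi(i+j)\big]+o(1)=\psi(j)+\sum_{i\in\mathbb Z}(\mu_i-\mu_{i-j})\psi(i)+o(1).$$
We have $\sum_i|\mu_i-\mu_{i-j}|\le2\min(1,|j|/J)$. The component $\mathfrak s'$ contributes $O(\min(1,|j|/J))$, because $\|\Delta\xi'\|_2=O(1/J)$. With (25), we conclude that
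$$\Gamma_{00}(j)\ge-O\big(\min(1,|j|/J)\big)-o(1).\tag{27}$$

Now apply (19) to $\mathfrak s_J$, using (21), (22), (24) and (27). First pass to the limit along the runs with $J$ fixed. Fatou's lemma applies, since the slacks are bounded and $\pi$ is summable. Then let $J\to\infty$, using dominated convergence. The result is $(\eta'/\eta)^2-1\le0$, which is false. This proves the claim of Step 1.

**Step 5: Realization.** Take a signal with $F>0$ and $\min_{\mathcal I}\Gamma>0$. Both inequalities survive small perturbations of $N$ and small $\ell^2$ perturbations of the sequences. We may therefore arrange the following.

- $N$ is surjective. For this, replace $\Pi,N,z$ by $\Pi\oplus I$, $[(1-\tau')N,\ \tau'\sigma I]$, $(z,0)$ with $\tau'>0$ small.
- All sequences, including the derived ones, are supported in some interval $[-r,r]$.
- $e\ne0$ and, after scaling, $\|e\|_2=1$.
- The slacks stay positive when $(a_0,b_0)$ is redefined as $(\xi-\tau\zeta,\ \zeta-\tau\xi)$ for some small $\tau\in(0,1)$. We make this redefinition.

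Fix an odd $T>4r$. Extend each sequence $T$-periodically from $|k|<T/2$, and stack its shifts as $\mathbf a^k=(a^{k+i})_{i=0}^{T-1}$. The stacked sequences are periodic and solve (5) with block-diagonal $\Pi$ and $N$. They satisfy $\|\mathbf e^k\|=1$ and $\eta'^2\|\mathbf d^k\|^2=1+F$. Moreover,
$$f_{p'}-f_p-\langle\mathbf b_p^k,\ \mathbf a_{p'}^{k+j}-\mathbf a_p^k\rangle=\Gamma_{pp'}(j)\ge0\qquad(|j|<T/2).$$

Treat the families $p=0$ and $p\in\{1,2\}$ separately. Since $\Gamma_{pp'}(\infty)>0$, we can add a common constant to the $f_p$ of a family so that $0<f_p<\langle a_p,b_p\rangle$. Consider the triple $(0,0,0)$ together with all triples
$$\big(\Lambda^m\mathbf a_p^k,\ \Lambda^m\mathbf b_p^k,\ \Lambda^{2m}f_p\big),\qquad m\in\mathbb Z.$$
Condition 2 of Lemma 1 holds within each scale, and between any scale and the origin. Between scales $m\ne m'$, it reads
$$\Lambda^{2m'}f_{p'}+\Lambda^{2m}\big(\langle a_p,b_p\rangle-f_p\big)\ge\Lambda^{m+m'}\langle\mathbf b_p^k,\mathbf a_{p'}^{k'}\rangle.$$
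This holds for all $m\ne m'$ once $\Lambda$ is large.

Lemma 1 now supplies $l$. If $\theta=L$, take $l=\frac L2\|\cdot\|^2$ instead. Applied with constants $(\tau,1/\tau)$, and with $a_0,f_0$ divided by $\tau$, the lemma also supplies $g$. Both gradients vanish at $0$. The instance built from $\Pi,N,l,g$ has $Z^*=\{0\}$, and the scaled periodic sequences are runs of it. Take $\nu=F/2$. ∎

### D. Proof of Theorem 1

Suppose that $\eta<\eta_c$ lacks the one-step property, and choose a safe $\eta'>\eta$. Proposition 3 gives a periodic $\eta'$-run with $e^k\ne0$, on an instance with $Z^*=\{0\}$. Safety forces $z\equiv0$, and hence $\xi=\zeta=0$. Then (5) gives $N^\top u=0$. Since $N$ is surjective, $u=0$. So $q=0$ and $e=0$, a contradiction.

Thus $\eta$ has the one-step property, and Proposition 1 gives (9). ∎

### E. Proof of Theorem 2

*Part 1.* Follow a plain run, and write $R_i=\operatorname{dist}(\bar z^i,Z^*)$. Apply (9) to all $\eta$-runs that start at $\bar z^j$ with an exact step. By (14) and the Cauchy–Schwarz inequality,
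$$R_{k+j}\le\rho_k^\star R_j+\frac C{\sqrt j}\sqrt{R_0^2-R_j^2}\le R_0\sqrt{(\rho_k^\star)^2+C^2/j}.$$

*Part 2.* Put $\phi=K^{-1/2}$, $s=(LK)^{-1/2}$ and $a=\frac{K-1}{K+1}$. Take $\Pi=\operatorname{diag}(1,0)$, $N=(s,0)$, $l(q)=Lq^2/2$, and
$$g(y)=\tfrac12y^\top(I-R)(I+R)^{-1}y,\qquad R=\begin{pmatrix}a\cos\phi&a^{3/2}\sin\phi\\a^{3/2}\sin\phi&-a^2\cos\phi\end{pmatrix}.$$
The matrix $R$ is a reflection multiplied on both sides by $\operatorname{diag}(\sqrt a,a)$. So $\|R\|<1$, $g$ is convex, $Z^*=\{0\}$, and $t=Rz$. The update is
$$z^{k+1}=\tfrac12z^k+\tfrac12\big(at_1^k,\,-t_2^k\big)+\Big(\frac{se^k}{1+1/K},\,0\Big).$$
In the complex coordinate $\omega=z_1+\mathrm i\sqrt a\,z_2$, we have $t_1=a\operatorname{Re}(\mathrm e^{-\mathrm i\phi}\omega)$ and
$$\omega^{k+1}=\gamma\omega^k+\frac{se^k}{1+1/K},\qquad\gamma=\tfrac12\big(1+a^2\mathrm e^{-\mathrm i\phi}\big).$$
Here $\gamma=1-\frac{\mathrm i}2\phi+O(\phi^2)$ and $|\gamma|=1-\frac{17}{8K}+O(K^{-2})$. Since $|\omega|=(1+O(1/K))\|z\|$, we get $\rho_k=(1+O(1/K))|\gamma|^k$.

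Prescribe $e^k=0$ for even $k$, and $e^k=-\eta|d^k|\operatorname{sign}(\operatorname{Re}\omega^k)$ for odd $k$. This is an $\eta$-run. Let $\vartheta_k=\arg\omega^k$. For odd $k$,
$$d^k=Lsa\operatorname{Re}\big(\mathrm e^{-\mathrm i\phi}(1-\gamma^{-1})\omega^k\big)=\tfrac12Ls\phi\,|\omega^k|\big(\sin\vartheta_k+O(\phi)\big).$$
Hence, for odd $k$, $\omega^{k+1}=\gamma\omega^k(1+\varsigma_k)$ with
$$|\varsigma_k|=O(\phi^3),\qquad\operatorname{Re}\varsigma_k=-\tfrac\eta4\phi^3\big(|\sin2\vartheta_k|+O(\phi)\big).$$
It follows that $\vartheta_k=\vartheta_0+k\arg\gamma+O(\phi)$ for $k\le K$. Using $|\sin2\vartheta|\ge\frac12(1-\cos4\vartheta)$ and summing a geometric series, we obtain
$$\sum_{k<K,\ k\text{ odd}}|\sin2\vartheta_k|\ge K/4-O(\sqrt K),$$
uniformly in the start. Thus, for $j\le\eta\sqrt K/68$,
$$\rho_K^\star\le|\gamma|^K\exp\Big(-\frac\eta{16\sqrt K}+O(1/K)\Big),\qquad\rho_{K+j}\ge|\gamma|^K\exp\Big(-\frac\eta{32\sqrt K}-O(1/K)\Big).$$
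Since $|\gamma|^K\to\exp(-17/8)$, the claim follows. ∎

### F. Proof of Corollary 1

If $\rho_k^\star\le\varepsilon$, taking logarithms in (10) gives
$$k+j\ge K\ln(1/\varepsilon)-\frac{KC^2}{2\varepsilon^2j}.$$
The choice $j=\lceil C\sqrt{K/2}/\varepsilon\rceil$ proves part 1.

For part 2, start the $\eta$-runs at $\bar z^{2j}\in\mathcal B$. By (14), $\|\bar v^{2j}\|\le r_j/\sqrt j$. So (9) gives
$$r_{k+2j}-Cr_j/\sqrt j\le r_k^\star\le r_k.$$
Take $j=\lceil\tau k\rceil$, let $k\to\infty$, and then let $\tau\downarrow0$. ∎

### G. Proof of Theorem 3

A tolerance strictly between $\eta_c$ and $\eta$ is not safe. By Proposition 1, it lacks the one-step property. So Proposition 3 applies with $\eta'$ equal to our $\eta$. Call the resulting instance the *source*.

*Driving the source.* The next state and $d^{k+1}$ are Lipschitz functions of $(z^k,e^k)$, because the $x$-subproblem is strongly convex. The function $g$ is $\tau$-strongly convex with $\tau^{-1}$-Lipschitz gradient, so
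$$\langle\xi-\xi',\zeta-\zeta'\rangle\ge\tfrac\tau4\|z-z'\|^2.$$
By (11), a step with a fixed error is therefore a strict contraction. Thus there are $\varrho<1$ and $C_1>0$ such that successive states satisfy
$$\|z^+-z'^+\|\le\varrho\|z-z'\|+C_1\|e-e'\|.$$

Put $R=C_1/(1-\varrho)$. To *drive the source at level $m$* means to prescribe the errors of its $m$-th periodic run. This preserves the ball $\|z\|\le R\Lambda^m$, and the state approaches the periodic run geometrically.

Call $\eta^2\|d^k\|^2-\|e^k\|^2$ the *surplus*. During driving it is always at least $-\Lambda^{2m}$. There is also $n_0$, independent of $m$, with the following property. After $n_0$ driving steps from any state in the ball, the surplus is at least $\nu\Lambda^{2m}$ for as long as driving continues.

*The instance.* Take the direct sum of $n_1=\lceil1+\Lambda^2/\nu\rceil$ sources and one scalar block (15) with $s=(LK)^{-1/2}$. Its dimension does not depend on $K$, and $Z^*=\{0\}$. The scalar block gives
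$$\rho_k\ge(1+1/K)^{-k}\ge\exp(-k/K).$$
The test (3) says exactly that the surpluses of the blocks have a nonnegative sum. Write $z_\circ$ for the scalar coordinate. After an exact step, that block has $|d^k|=Ls|z_\circ^k|/K$.

*The run.* Let $\|z^0\|=r>0$. Let $m$ be the largest integer with
$$\sqrt{n_1}\,\Lambda^m\le\frac{\eta Lsr}{2K^2}.$$
The scalar block takes exact steps except in stage 4.

1. Take exact steps, at least one, until every source lies in the ball of radius $R\Lambda^m$. This needs $O(\log K)$ steps.
2. Drive all sources at level $m$ for $n_0$ steps. While $|z_\circ|>r/(2K)$, the scalar surplus is at least $n_1\Lambda^{2m}$, so (3) holds. If $|z_\circ|\le r/(2K)$ before any of these steps, go to stage 5.
3. Raise the level from $m$ to $m+1$ by switching the sources one at a time, allowing $n_0$ steps for each. The switching source has surplus at least $-\Lambda^{2m+2}$. The others together have at least $(n_1-1)\nu\Lambda^{2m}\ge\Lambda^{2m+2}$, so (3) holds. Repeat until $\nu\Lambda^{2m}\ge r^2/s^2$. This needs $O(\log K)$ steps and ends with $\Lambda^m=O(r\sqrt K)$.
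4. Keep driving for one more step, and prescribe the error $-z_\circ/s$ in the scalar block. Since $|z_\circ|\le r$, the surplus of the sources covers it. By (15), $z_\circ$ becomes $0$.
5. Take exact steps from now on. After $O(\log K)$ of them, the sources have joint norm at most $r/(2K)$.

This is an $\eta$-run with $e^0=0$, and it satisfies $\|z^k\|\le r/K$ for all $k\ge C'\ln K$. The constant $C'$ is independent of $K$ and of the start. ∎
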